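# Variational Inclusions and Minimax Relations with Nilpotent Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the variational inclusion and matching theorems of Benedetti and Martellotti to convex sets on which a locally finite-by-nilpotent group, for instance an abelian group, acts by affine homeomorphisms. Under a transfer convexity condition adapted to the action, semicontinuity and coercivity are needed only at invariant points, and the solution found is invariant. In particular, an invariant Ky Fan inequality on a compact convex subset of any Hausdorff topological vector space has an invariant solution. Amenability is not enough for this: a finitely generated linear or virtually solvable group has this property exactly when it is finite-by-nilpotent.

*Keywords:* KKM theorem, variational inclusions, minimax inequalities, invariant solutions, nilpotent groups.

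*2020 Mathematics Subject Classification:* Primary 47J22, 49J35; Secondary 47H10, 43A07.

## 1. Introduction

This paper concerns variational inclusions and matchings in the presence of symmetries. Let $K$ be a convex subset of a Hausdorff topological vector space, $H$ a group acting on $K$ by affine homeomorphisms, and $K^H$ the set of invariant points. Given a multimap $G:K\times K\multimap Y$ and a set $M\subset Y$, we look for $x_o\in K^H$ such that

$$G(x_o,y)\subset M\quad\text{for all }y\in K,$$

or such that

$$G(x_o,y)\cap M\neq\emptyset\quad\text{for all }y\in K.$$

The unknown has to be invariant, while the test point $y$ is arbitrary.

For the trivial group, Benedetti and Martellotti [2, Theorems 3.1 and 3.2] solve these problems under hypotheses of semicontinuity, transfer convexity and coercivity, building on Fan [8, 10] and Tian [18]. Our Theorems 3.1 and 3.2 solve them for every *locally finite-by-nilpotent* group. This means that each finitely generated subgroup has a finite normal subgroup with nilpotent quotient. All abelian, nilpotent and locally finite groups qualify.

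The convexity hypothesis must now be compatible with the action. In return, it is imposed only near invariant points, the other two hypotheses are imposed only at invariant points, and the solution is invariant. For the trivial group we recover the known theorems. For other groups the conclusion is, to our knowledge, new even for Fan's original inequality [9] with a single symmetry of infinite order (Theorem 5.2).

The closest earlier results are the fixed point theorems of Markov–Kakutani and Day [5] and Nash's theorem on symmetric equilibria [14]. More recently, invariant solutions were obtained by Falcó and Isert [7] for variational principles under compact groups, and by Orbanz [15] for lower semicontinuous convex minimization under amenable groups. The usual method is to average over the group. Here we cannot average solutions, because the solution set need not be convex. Nor can we replace test points by limits of their averages, because no continuity in $y$ is assumed. In fact the result fails for an amenable group as small as the infinite dihedral group (Example 2.9).

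Section 2 contains the intersection theorem on which everything rests, and Section 3 the inclusion and matching results. Section 4 shows that our class of groups is exact among finitely generated groups that are linear or virtually solvable. We do not classify the remaining groups. It also shows that Fan's restriction on coercivity sets cannot be weakened in metrizable spaces, which corrects [2, Theorem 2.8]. Sections 5 and 6 give minimax relations and applications.

## 2. KKM-type theorems

Throughout, $K$ is a nonempty convex subset of a real Hausdorff topological vector space, which need not be locally convex. Closures are taken in $K$. Groups carry no topology and act on convex sets by affine homeomorphisms. For $S\subset H$ and $C\subset K$, we write $C^S$ for the set of points of $C$ fixed by every element of $S$.

**Definition 2.1.** A multimap $\Gamma:K\multimap K$ is *KKM* if $\operatorname{co}J\subset\bigcup_{y\in J}\Gamma(y)$ for every finite $J\subset K$. It is *equivariant* if $\Gamma(hy)=h\Gamma(y)$ for all $h\in H$ and $y\in K$.

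Fan [10] proved that a closed valued KKM multimap has a common point if $\bigcap_{y\in Y_o}\Gamma(y)$ is compact for some nonempty $Y_o$ contained in a compact convex subset of $K$. Tian's transfer FS convexity [18] allows the convex hulls to be spanned by auxiliary points. We adapt it to the action.

**Definition 2.2.** $\Gamma$ is *$H$-transfer convex on* $Z\subset K$ if there are a compact convex invariant set $C\subset K$, points $x_y\in C$ for $y\in Z$, and a relatively open set $O\subset C$ containing $C^H$, such that

$$O\cap\operatorname{co}\{hx_y:(h,y)\in J\}\subset\bigcup_{(h,y)\in J}h\Gamma(y)$$

for every finite $J\subset H\times Z$.

**Remark 2.3.** The condition holds in each of the following cases.

(a) $H$ is trivial, $Z$ is finite and $\Gamma$ is transfer FS convex. Take for $O=C$ the convex hull of the auxiliary points.

(b) $\Gamma$ is equivariant and KKM, and $HZ$ lies in a compact convex subset of $K$. Take $x_y=y$ and $O=C=\overline{\operatorname{co}HZ}$.

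(c) The sets $\Gamma(y)$ have a common invariant point $p$. Take $C=\{p\}$. So the condition is necessary for such a point to exist.

**Theorem 2.4.** *Let a locally finite-by-nilpotent group $H$ act on $K$. Let $\Gamma:K\multimap K$ and $Y_o\subset K$ satisfy:*

1. *$\Gamma$ is $H$-transfer convex on $Y_o\cup N$ for every nonempty finite $N\subset K$;*
2. *$K^H\cap\bigcap_{y\in Y_o}\overline{\Gamma(y)}$ is compact.*

*Then $K^H\cap\bigcap_{y\in K}\overline{\Gamma(y)}\ne\emptyset$.*

We deduce this from a covering theorem.

**Theorem 2.5.** *Let a locally finite-by-nilpotent group $H$ act on a compact convex set $C$. Let $x_1,\dots,x_m\in C$, $m\geq1$, and let $U_1,\dots,U_m$ be open subsets of $C$ covering $C^H$. Then there is a nonempty finite $J\subset H\times\{1,\dots,m\}$ with*

$$\operatorname{co}\{hx_i:(h,i)\in J\}\cap\bigcap_{(h,i)\in J}hU_i\neq\emptyset .$$

Two lemmas are needed. The first provides a set $E$ such that $g^{-1}E$ is a Følner set for every $g\in E$. It is the only place where the hypothesis on the group is used.

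**Lemma 2.6.** *Let a finite set $S$ generate a finite-by-nilpotent group $H$, and let $\eta>0$. There is a nonempty finite $E\subset H$ such that*

$$|gag^{-1}E\,\triangle\,E|\le\eta|E|\qquad\text{for all }g\in E,\ a\in S.$$

**Proof.** A finitely generated nilpotent group has a finite torsion subgroup, and its torsion-free quotient embeds in a group of upper unitriangular integer matrices [17, Chapters 1 and 5]. So $H$ has a homomorphism $\rho$ with finite kernel into such a group of $d\times d$ matrices, $d\ge2$. For real $r\ge0$ put

$$E_r=\Big\{h\in H:\ |\rho(h)_{ij}|\le \frac{r^{j-i}}{(j-i)!}\ \text{ for all }i<j\Big\}.$$

These sets contain the identity and increase with $r$, and $|E_r|$ is bounded by a polynomial in $r$. The binomial formula gives $E_tE_r\subset E_{t+r}$.

Let $r\ge1$ and $g\in E_r$. The $(i,j)$ entry of $\rho(g)^{-1}=\sum_{k<d}(I-\rho(g))^k$ is $O(r^{j-i})$. For $a\in S$ the matrix $\rho(a)-I$ is strictly upper triangular. Hence the $(i,j)$ entry of

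$$\rho(gag^{-1})-I=\rho(g)(\rho(a)-I)\rho(g)^{-1}$$

is $O(r^{j-i-1})$. It follows that $gag^{-1}\in E_{t(r)}$, where $t(r)=cr^{1-1/d}$ and $c>0$ does not depend on $r,g,a$.

If no $E_r$ with $r\geq1$ had the required property, then $|E_{r+t(r)}|\ge(1+\eta/2)|E_r|$ for all $r\ge1$. Iterating between $r$ and $2r$ would give $|E_{2r}|\ge(1+\eta/2)^{\lfloor r/t(2r)\rfloor}$, against the polynomial bound. □

Now let $C$ be compact and convex, and put $B=C-C$. Let $\Delta$ be the standard simplex of $\mathbb R^m$, with the $\ell^1$ norm $|\cdot|$. For a continuous map $\psi:C\to\Delta$ set

$$\omega(t)=\sup\{|\psi(u)-\psi(v)|:\ u,v\in C,\ u-v\in tB\}.$$

The compact sets $tB$ decrease to $\{0\}$ as $t\downarrow0$, so $\omega(t)\to0$ by compactness of $C\times C$. For a nonempty finite set $E$, we measure distances in $W=\Delta^E$ by the norm $\|w\|=|E|^{-1}\sum_h|w(h)|$. A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$.

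The second lemma is a compactness estimate that is uniform in $E$. Using compactness of the range in place of local convexity is in the spirit of Kalton [12].

**Lemma 2.7.** *For every $\varepsilon>0$ there is an integer $L$, depending only on $C,\psi,\varepsilon$, with the following property. Let $b_g:W\to C$, $g\in E$, be affine maps such that*

$$b_g(w)-b_g(w')\in\|w-w'\|B\qquad(w,w'\in W).$$

*Define $T:W\to W$ by $(Tw)(g)=\psi(b_g(w))$. Then every $\varepsilon$-separated subset of $T(W)$ has at most $L$ elements.*

**Proof.** Choose a positive integer $r$ with $\omega(2\sqrt{m/r})\le\varepsilon/6$. By continuity and compactness, $C$ can be partitioned into finitely many cells, say $p$, so that

$$\Big|\psi\Big(\frac{c_1+\dots+c_r}{r}\Big)-\psi(c)\Big|\le\frac\varepsilon6\quad\text{whenever $c,c_1,\dots,c_r$ lie in one cell.}\tag{1}$$

Fix an integer $q>\max\{1,8rp/\varepsilon\}$. By Ramsey's theorem there is $L$ such that every $r$-colouring of the pairs of a set with more than $L$ elements has a monochromatic subset of size $q$.

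Suppose that more than $L$ points of $W$ have images at mutual distance at least $\varepsilon$. The inner product $\langle w,w'\rangle=|E|^{-1}\sum_{h,i}w_i(h)w'_i(h)$ takes values in $[0,1]$ on $W\times W$. So we can select $q$ of these points, $w^1,\dots,w^q$, and $\alpha\ge0$ with $\langle w^k,w^l\rangle\in[\alpha,\alpha+1/r]$ for $k\neq l$.

For a set $I$ of $r$ indices, let $w^I$ be the average of the $w^k$ with $k\in I$. Then $\langle w^I,w^I\rangle\le\alpha+2/r$, and $\langle w^I,w^{I'}\rangle\ge\alpha$ for disjoint $I,I'$. The Cauchy–Schwarz inequality gives

$$\|w^I-w^{I'}\|\le2\sqrt{m/r}\qquad\text{if $I,I'$ are disjoint or equal.}\tag{2}$$

Fix $g\in E$. Call an index $k$ *good* if the cell containing $b_g(w^k)$ contains $b_g(w^l)$ for at least $r$ indices $l$. Fewer than $rp$ indices are not good.

For good $k,l$, choose sets $I,I'$ of $r$ indices belonging to their respective cells, with $I=I'$ if the cells coincide. Since $b_g$ is affine, (1) and (2) give

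$$|(Tw^k)(g)-(Tw^l)(g)|\le\frac\varepsilon6+\omega(2\sqrt{m/r})+\frac\varepsilon6\le\frac\varepsilon2.$$

For the other pairs the left side is at most $2$. Its average over all pairs $k\ne l$ is therefore at most $\varepsilon/2+4rp/q<\varepsilon$. Averaging over $g$ as well, we find $k\neq l$ with $\|Tw^k-Tw^l\|<\varepsilon$, a contradiction. □

**Proof of Theorem 2.5.**

*Step 1: choice of constants.* By compactness there is a nonempty finite $S\subset H$ with $C^S\subset\bigcup_iU_i$. Take a partition of unity $\psi=(\psi_1,\dots,\psi_m)$ on $C$ whose closed supports satisfy $\operatorname{supp}\psi_i\subset U_i\cup(C\setminus C^S)$. There is $\varepsilon>0$ such that, for all $i$ and all $u,v\in C$,

$$u\in\operatorname{supp}\psi_i,\quad au-u\in\varepsilon B\ \ (a\in S),\quad v-u\in\varepsilon B\quad\Longrightarrow\quad v\in U_i.\tag{3}$$

Indeed, for each $i$ the pairs $(u,v)$ violating (3) form compact sets which decrease as $\varepsilon\downarrow0$. A pair in all of them would satisfy $v=u\in C^S\cap\operatorname{supp}\psi_i\subset U_i$, which is impossible.

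Take $L$ from Lemma 2.7. Working downwards from $\delta_L=\varepsilon$, choose $0<\delta_0<\dots<\delta_L$ with $\omega(\delta_j)+\delta_j\le\delta_{j+1}$. Apply Lemma 2.6 to the subgroup generated by $S$, with $\eta=\delta_0$, to obtain $E$. Put $\Sigma=\{gag^{-1}:g\in E,\ a\in S\}$.

*Step 2: a map on weights.* Extend each $w\in W=\Delta^E$ by zero to $H$, and keep the formula for $\|\cdot\|$ for all finitely supported functions on $H$. Put $(s\cdot w)(h)=w(s^{-1}h)$. For finitely supported $w:H\to\mathbb R_+^m$ with $\|w\|=1$, let

$$b(w)=\frac1{|E|}\sum_{h,i}w_i(h)\,hx_i\in C .$$

Then $sb(w)=b(s\cdot w)$. Splitting $w-w'$ into its positive and negative parts, which have equal mass, gives

$$g^{-1}b(w)-g^{-1}b(w')\in\|w-w'\|B\qquad(g\in H).\tag{4}$$

Thus Lemma 2.7 applies to the continuous map $T:W\to W$ defined by $(Tw)(g)=\psi(g^{-1}b(w))$.

Define a convex function on $W$ by $d(w)=\max_{s\in\Sigma}\|s\cdot w-w\|$. By (4),

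$$g^{-1}sb(w)-g^{-1}b(w)\in d(w)B\qquad(g\in H,\ s\in\Sigma).\tag{5}$$

If $g\in E\cap sE$, then $(s\cdot Tw)(g)=\psi(g^{-1}sb(w))$, which is within $\omega(d(w))$ of $(Tw)(g)$. At points of $sE\triangle E$ the difference has norm $1$. Hence

$$d(Tw)\le\omega(d(w))+\delta_0.\tag{6}$$

*Step 3: an almost invariant, almost fixed weight.* The sets $W_j=\{w\in W:d(w)\le\delta_j\}$ are convex and increasing, and $W_0$ contains the weights that are constant on $E$. By (6), $T(W_j)\subset W_{j+1}$ for $j<L$. None of these sets need be $T$-invariant, so we use a pigeonhole argument over scales, as in the strong regularity lemma [1].

Choose successively $D_0\subset D_1\subset\dots\subset D_L$, where $D_j$ is a maximal $\varepsilon$-separated subset of $T(W_j)$. Since $1\le|D_j|\le L$, we have $D_j=D_{j+1}$ for some $j<L$. The polytope $P=\operatorname{co}D_j$ lies in $W_{j+1}$. So every point of $T(P)$ is at distance less than $\varepsilon$ from $D_j$.

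The Schauder projection

$$\pi(v)=\frac{\sum_{z\in D_j}(\varepsilon-\|v-z\|)_+\,z}{\sum_{z\in D_j}(\varepsilon-\|v-z\|)_+}$$

therefore maps $T(P)$ continuously into $P$, and it moves points by less than $\varepsilon$. Brouwer's theorem, applied to $\pi\circ T$ on $P$, gives $w$ with

$$d(w)\le\varepsilon,\qquad\|Tw-w\|\le\varepsilon .$$

*Step 4: conclusion.* Put $x=b(Tw)$ and $J=\{(g,i):g\in E,\ (Tw)_i(g)>0\}$. Then $x\in\operatorname{co}\{gx_i:(g,i)\in J\}$.

Let $(g,i)\in J$ and $u=g^{-1}b(w)$, so that $\psi_i(u)>0$. Formula (5) with $s=gag^{-1}$ gives $au-u\in\varepsilon B$ for $a\in S$. Formula (4) gives $g^{-1}x-u\in\varepsilon B$. By (3), $g^{-1}x\in U_i$. □

**Proof of Theorem 2.4.** Suppose the conclusion fails. By hypothesis 2 there is a nonempty finite $N$ such that the open sets $K\setminus\overline{\Gamma(y)}$, $y\in Z=Y_o\cup N$, cover $K^H$. Take $C$, $O$ and $(x_y)$ from Definition 2.2. Since $C^H$ is compact, it is covered by finitely many sets $U_i=O\setminus\overline{\Gamma(y_i)}$, with $y_1,\dots,y_m\in Z$ and $m\ge1$.

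Theorem 2.5 gives $J$ and a point $x\in\operatorname{co}\{hx_{y_i}:(h,i)\in J\}$ lying in $hU_i$ for all $(h,i)\in J$. Translating $x$ and $J$ by one element of $H$, we may assume that $J$ contains a pair whose first entry is the identity. Then $x\in O$. So $x\in h\Gamma(y_i)$ for some $(h,i)\in J$, contradicting $x\in hU_i$. □

Remark 2.3(b) now gives the following.

**Corollary 2.8.** *If $K$ is compact and $H$ is locally finite-by-nilpotent, then the values of every closed valued equivariant KKM multimap $\Gamma:K\multimap K$ have a common invariant point.*

**Example 2.9.** Let $K$ be the set of probability measures on the compact space $\mathbb Z\cup\{\pm\infty\}$, with the weak\* topology. For $n\in\mathbb Z$ put

$$\Gamma(\delta_n)=\{x\in K:\ x([-\infty,n))=0\ \text{ or }\ x((n,+\infty])=0\},$$

and let $\Gamma(y)=K$ for all other $y$. The values are closed. The multimap is KKM, because a finitely supported measure on $\mathbb Z$ belongs to $\Gamma(\delta_n)$ when $n$ is its leftmost atom. It is equivariant for the infinite dihedral group of maps $n\mapsto\pm n+k$.

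The translation invariant points form the segment $[\delta_{-\infty},\delta_{+\infty}]$. Each of them belongs to $\Gamma(y)$ for every translation invariant $y$, but only the two endpoints belong to all values of $\Gamma$. So solving the problem restricted to $K^H$ does not prove Corollary 2.8.

The only point fixed by the whole dihedral group is the midpoint of the segment. For that group there is no invariant solution.

## 3. Variational inclusion and matching type results

In this section $H$ is a locally finite-by-nilpotent group acting on $K$, $Y$ is any set, $M\subset Y$, and $Y_o\subset K$.

**Theorem 3.1.** *Let $F,G:K\times K\multimap Y$ satisfy:*

1. *$F(x,y)\subset G(x,y)$ for all $x,y\in K$;*
2. *if $x\in K^H$ and $F(x,y)\not\subset M$ for some $y\in K$, then there is $y'\in K$ such that $F(z,y')\not\subset M$ for all $z$ in a neighborhood of $x$ in $K$;*
3. *$\Gamma(y)=\{x\in K:G(x,y)\subset M\}$ is $H$-transfer convex on $Y_o\cup N$ for every nonempty finite $N\subset K$;*
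4. *there is a compact $A\subset K$ such that each $x\in K^H\setminus A$ admits $y\in Y_o$ with $G(z,y)\not\subset M$ for all $z$ in a neighborhood of $x$ in $K$.*

*Then there is $x_o\in K^H$ such that $F(x_o,y)\subset M$ for all $y\in K$.*

**Proof.** By hypothesis 4, the closed set $K^H\cap\bigcap_{y\in Y_o}\overline{\Gamma(y)}$ lies in $A$, so it is compact. Theorem 2.4 gives $x_o\in K^H\cap\bigcap_{y\in K}\overline{\Gamma(y)}$. If $F(x_o,y)\not\subset M$ for some $y$, hypotheses 1 and 2 would give a neighborhood of $x_o$ disjoint from some $\Gamma(y')$. This is impossible. □

**Theorem 3.2.** *Let $F,G:K\times K\multimap Y$ satisfy:*

1. *$F(x,y)\subset G(x,y)$ for all $x,y\in K$;*
2. *if $x\in K^H$ and $G(x,y)\cap M=\emptyset$ for some $y\in K$, then there is $y'\in K$ such that $G(z,y')\cap M=\emptyset$ for all $z$ in a neighborhood of $x$ in $K$;*
3. *$\Gamma(y)=\{x\in K:F(x,y)\cap M\neq\emptyset\}$ is $H$-transfer convex on $Y_o\cup N$ for every nonempty finite $N\subset K$;*
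4. *there is a compact $A\subset K$ such that each $x\in K^H\setminus A$ admits $y\in Y_o$ with $F(z,y)\cap M=\emptyset$ for all $z$ in a neighborhood of $x$ in $K$.*

*Then there is $x_o\in K^H$ such that $G(x_o,y)\cap M\ne\emptyset$ for all $y\in K$.*

**Proof.** As before, Theorem 2.4 gives an invariant $x_o\in\bigcap_y\overline{\Gamma(y)}$. If $G(x_o,y)$ missed $M$, then for some $y'$ the set $F(z,y')\subset G(z,y')$ would miss $M$ for all $z$ near $x_o$. This contradicts $x_o\in\overline{\Gamma(y')}$. □

**Remark 3.3.** Take $H$ trivial and $Y_o$ finite. By Remark 2.3(a) we obtain [2, Theorems 3.1 and 3.2], including the refinement in [2, Remark 3.4]. Relative compactness there is understood in $K$.

**Remark 3.4.** Suppose that $\Gamma$ is equivariant and KKM. Suppose also that every orbit, as well as $HY_o$, lies in some compact convex subset of $K$. The convex hull of finitely many compact convex sets is compact, so hypothesis 3 holds by Remark 2.3(b).

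Hypothesis 4 can hold when coercivity on $K$ fails. In Example 2.9, pass to $K\times\mathbb R$ and to the multimap $(y,t)\mapsto\Gamma(y)\times\mathbb R$, and let the unit translation act on $\mathbb R$ by a change of sign. The set of common points is closed and noncompact, which rules out the coercivity conditions of [2] and [10]. The invariant points still form a compact segment.

## 4. Symmetry groups and coercivity sets

We now examine how far the assumptions can be relaxed.

**Definition 4.1.** A group has the *invariant KKM property* if the conclusion of Corollary 2.8 holds for all its actions on nonempty compact convex sets.

**Theorem 4.2.** *Let $H$ be finitely generated, and either linear over a field or virtually solvable. Then $H$ has the invariant KKM property if and only if it is finite-by-nilpotent.*

The counterexamples live on the weak\* compact convex set $\mathcal M$ of means on $\ell^\infty(H)$, with the action $(h\mu)(A)=\mu(h^{-1}A)$.

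**Lemma 4.3.** *Let $U\subset\mathcal M$ be an open set containing all invariant means. Suppose that every finitely supported $\mu\in\mathcal M$ has an atom $g$ with $g^{-1}\mu\notin U$. Then $H$ does not have the invariant KKM property.*

**Proof.** Put $\Gamma(\delta_g)=\mathcal M\setminus gU$ for $g\in H$, and $\Gamma(y)=\mathcal M$ otherwise. This multimap is closed valued and equivariant, and it is KKM by hypothesis. No invariant mean belongs to $\Gamma(\delta_e)$. □

**Proof of Theorem 4.2.** Sufficiency is Corollary 2.8. Assume that $H$ is not finite-by-nilpotent. If $H$ is not amenable, apply Lemma 4.3 with $U=\emptyset$. A finitely generated amenable linear group is virtually solvable by the Tits alternative [19]. Two cases remain.

*Case 1: $H$ is virtually nilpotent.* Let $\Lambda$ be a torsion-free nilpotent normal subgroup of finite index, with lower central series $(\gamma_j\Lambda)$. We claim that some homomorphism $\chi:\Lambda\to\mathbb R$ is not invariant under conjugation by $H$.

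Otherwise $H$ acts trivially on $V_1$, where $V_j=(\gamma_j\Lambda/\gamma_{j+1}\Lambda)\otimes\mathbb R$. It then acts trivially on every $V_j$, which is an equivariant quotient of $V_1^{\otimes j}$. Let $\Lambda_j$ consist of the elements of $\Lambda$ having a positive power in $\gamma_j\Lambda$. These subgroups form a central series ending in $\{e\}$, and $\Lambda_j/\Lambda_{j+1}$ embeds equivariantly in $V_j$. Hence $[H,\Lambda_j]\subset\Lambda_{j+1}$, and $\Lambda$ lies in a term $Z_c(H)$ of the upper central series. By Baer's theorem [16, 14.5.1], finiteness of $H/Z_c(H)$ implies finiteness of $\gamma_{c+1}H$. So $H$ would be finite-by-nilpotent, and the claim follows.

Consider the functions $f:H\to\mathbb R$ with $f(un)=f(u)+\chi(n)$ for $u\in H$ and $n\in\Lambda$, modulo constants. They form an affine Euclidean space whose directions are the functions on $H/\Lambda$ with sum zero. The action $(hf)(u)=f(h^{-1}u)$ is isometric, and its linear part $\pi$ has no nonzero fixed vector. An element $n\in\Lambda$ acts as the translation by the class of $u\mapsto-\chi(u^{-1}nu)$. By the claim, some of these translations are nonzero.

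Fix a point $o$ of this space. Put $p(u)=uo-o$ and $v(u)=p(u)/|p(u)|$, with $0/0=0$. Then $p(au)=\pi(a)p(u)+p(a)$.

Let $\sigma$ be an invariant mean. Each set $\{|p|\le R\}$ has infinitely many disjoint left translates, so it is $\sigma$-null. Also $v(au)-\pi(a)v(u)\to0$ as $|p(u)|\to\infty$. Therefore $\sigma(v)$ is fixed by $\pi$, and so it is zero. Thus all invariant means lie in the open set

$$U=\{\sigma\in\mathcal M:\ |\sigma(v)|<1/2,\ \ \sigma\{p=0\}<1\}.$$

Let $\mu$ be finitely supported, and note that $p(g^{-1}h)=\pi(g)^{-1}(p(h)-p(g))$. If $p$ is constant on the support of $\mu$, then $(g^{-1}\mu)\{p=0\}=1$ for every atom $g$. Otherwise put

$$D(g)=\sum_h\mu(h)\frac{p(g)-p(h)}{|p(g)-p(h)|},\qquad \ell=\sum_{g,h}\mu(g)\mu(h)|p(g)-p(h)|>0,$$

and $z=\sum_h\mu(h)p(h)$. Antisymmetry and the triangle inequality give

$$\sum_g\mu(g)\langle D(g),p(g)-z\rangle=\frac\ell2,\qquad\sum_g\mu(g)|p(g)-z|\le\ell .$$

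So some atom $g$ satisfies $|(g^{-1}\mu)(v)|=|D(g)|\ge1/2$. Lemma 4.3 applies.

*Case 2: $H$ is virtually solvable and not virtually nilpotent.* We use the following consequence of a theorem of Groves [11], proved in [3, Theorem 1.6, Lemma 2.2, Proposition 4.1 and Sections 3.1 and 5]. A subgroup $H_1$ of finite index $r$ acts on a local field $\mathbf k$ by maps $z\mapsto\alpha z+\beta$, with no common fixed point, and some $t\in H_1$ has ratio $\lambda=|\alpha|>1$.

Taking a power of $t$ and moving the origin, we may assume $\lambda\ge2$ and $t0=0$. By local compactness and scaling, there is an integer $D$ such that every closed ball of radius $3R$ is covered by $D$ closed balls of radius $R/2$. Put $c=1/(Dr)$ and fix an integer $q>2/c$. Define $A_*=\{u\in H_1:u0=0\}$ and, for $j\in\mathbb Z/q\mathbb Z$,

$$A_j=\{u\in H_1:\ \lambda^l\le|u0|<\lambda^{l+2}\text{ for some integer }l\equiv j\}.$$

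The orbit of $0$ is infinite, so $A_*$ has infinite index and is null for every invariant mean. Moreover $tA_j=A_{j+1}$, and each element lies in at most two of the sets $A_j$. Hence every invariant mean gives $A_j$ mass at most $2/q$, and belongs to

$$U=\{\sigma\in\mathcal M:\ \sigma(A_*)<c,\ \ \sigma(A_j)<c\text{ for all }j\}.$$

Let $\mu$ be finitely supported. After a left translation we may assume $\mu(H_1)\ge1/r$. Let $\nu$ be the image of $\mu|_{H_1}$ under $h\mapsto h0$. If $\nu$ has an atom of mass at least $c$, write it as $g0$ with $g\in H_1$ an atom of $\mu$. Then $(g^{-1}\mu)(A_*)\ge c$.

Otherwise, the infimum $R_0$ of the radii of closed balls of $\nu$-mass at least $c$ is positive. Choose such a ball $Q$ of radius $R<2R_0$. The concentric ball of radius $3R$ has mass less than $Dc=1/r$. So some atom $g\in H_1$ of $\mu$ has $g0$ outside that ball.

The distances from $g0$ to points of $Q$ differ by a factor of at most $2$. Since $g^{-1}$ is a similarity, the numbers $|g^{-1}h0|$ with $h\in H_1$ and $h0\in Q$ lie in one interval $[\lambda^l,\lambda^{l+2})$. Thus $(g^{-1}\mu)(A_j)\ge c$ for some $j$, and Lemma 4.3 applies again. □

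Next we show that the restriction on $Y_o$ in Remark 3.4 is needed even for the trivial group. The use of a closed ray follows Klee [13].

**Theorem 4.4.** *Let $K$ be a convex subset of a metrizable topological vector space. If $Y_o\subset K$ lies in no compact convex subset of $K$, then there is a closed valued KKM multimap $\Gamma:K\multimap K$ with $\bigcap_{y\in Y_o}\Gamma(y)=\emptyset$.*

**Proof.** Dobrowolski and Marciszewski [6] proved that every noncompact convex subset of a metrizable topological vector space contains a closed homeomorphic copy of $[0,\infty)$. Let $\gamma$ parametrize such a copy in $\overline{\operatorname{co}Y_o}$. By Tietze's theorem there is a continuous $u:K\to[0,\infty)$ with $u(\gamma(t))=t$.

The set $\{(t,z):u(z)>t\}$ is an open neighborhood of the graph of $t\mapsto\gamma(t+1)$. A sufficiently fine piecewise affine approximation of this path, with vertices in $\operatorname{co}Y_o$, has its graph in that set. Write it as $t\mapsto\sum_{y}\lambda_y(t)y$. Here $(\lambda_y)_{y\in K}$ is a locally finite continuous partition of unity on $[0,\infty)$, with $\lambda_y=0$ for $y\notin Y_o$. The map $f(x)=\sum_y\lambda_y(u(x))y$ satisfies $u(f(x))>u(x)$, so $f(x)\neq x$.

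For integers $k\ge0$, let $Y_k$ be the finite set of those $y$ for which $\lambda_y$ is not identically zero on $[k,k+1]$. The sets $A_k=\operatorname{co}Y_k\cap u^{-1}([k,k+1])$ are compact and form a locally finite family. Fix an algebraic inner product on the ambient space. It is continuous on finite-dimensional subspaces, so the sets

$$\Gamma(y)=\{x\in K:\lambda_y(u(x))=0\}\cup\bigcup_k\{x\in A_k:\langle y-x,f(x)-x\rangle\le0\}$$

are closed. For each $x\in K$,

$$\sum_y\lambda_y(u(x))\langle y-x,f(x)-x\rangle=\langle f(x)-x,f(x)-x\rangle>0,$$

so $x\notin\Gamma(y)$ for some $y\in Y_o$.

Finally, suppose that $J$ is finite, $x\in\operatorname{co}J$, and $x\notin\Gamma(y)$ for all $y\in J$. With $k=\lfloor u(x)\rfloor$ we get $J\subset Y_k$, and hence $x\in A_k$. Thus $\langle y-x,f(x)-x\rangle>0$ for all $y\in J$, which is incompatible with $x\in\operatorname{co}J$. So $\Gamma$ is KKM. □

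**Remark 4.5.** Let $K$ be the space of finitely supported sequences with the $\ell^2$ norm. The set $Y_o=\{0\}\cup\{e_n/n:n\ge1\}$ is compact. The points $\sum_{n\le k}2^{-n}e_n/n$ of its convex hull have no cluster point in $K$, so Theorem 4.4 applies. Hence mere compactness of the coercivity set, as in [2, Theorem 2.8 and Remark 3.3], is not sufficient. Theorems 3.1 and 3.2 of [2], where $Y_o$ is finite, are not affected.

## 5. Minimax relations

In this section and the next, $H$ is a locally finite-by-nilpotent group acting on $K$. A map or multimap $\Psi$ on $K\times K$ is *invariant* if $\Psi(hx,hy)=\Psi(x,y)$ for all $h,x,y$.

Following [2, Definition 4.4], we call $\Psi:K\times K\multimap\mathbb R$ *diagonal quasi-concave in the second variable* if, whenever $x\in\operatorname{co}\{y_1,\dots,y_n\}$ and $t_i\in\Psi(x,y_i)$, some $t\in\Psi(x,x)$ satisfies $t\ge\min_it_i$. For single valued maps this is weaker than quasi-concavity in $y$.

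**Theorem 5.1.** *Assume that every orbit lies in a compact convex subset of $K$. Let $\mu\in\mathbb R$, and let $\Phi,\Psi:K\times K\multimap\mathbb R$ satisfy:*

1. *$\Phi(x,y)\subset\Psi(x,y)$ and $\Psi(x,x)\subset(-\infty,\mu]$ for all $x,y\in K$;*
2. *each $\Phi(\cdot,y)$ is lower semicontinuous at the points of $K^H$;*
3. *$\Psi$ is invariant and diagonal quasi-concave in the second variable;*
4. *there are a compact $A\subset K$ and a finite $Y_o\subset K$ such that each $x\in K^H\setminus A$ admits $y\in Y_o$ with $\Psi(z,y)\cap(\mu,\infty)\ne\emptyset$ for all $z\in K$ near $x$.*

*Then there is $x_o\in K^H$ with $\Phi(x_o,y)\subset(-\infty,\mu]$ for all $y\in K$.*

**Proof.** The multimap $\Gamma(y)=\{x:\Psi(x,y)\subset(-\infty,\mu]\}$ is equivariant. If $x\in\operatorname{co}\{y_1,\dots,y_n\}$ belonged to no $\Gamma(y_i)$, diagonal quasi-concavity would give $t\in\Psi(x,x)$ with $t>\mu$. So $\Gamma$ is KKM. Apply Remark 3.4 and Theorem 3.1 with $M=(-\infty,\mu]$. □

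The choice $\Phi=\Psi=(-\infty,\phi]$ gives the invariant form of Fan's inequality.

**Theorem 5.2.** *Let $K$ be compact. Let $\phi:K\times K\to\mathbb R$ be invariant, lower semicontinuous in $x$ at the points of $K^H$, and diagonal quasi-concave in $y$. If $\mu\in\mathbb R$ and $\phi(x,x)\le\mu$ on $K$, then there is $x_o\in K^H$ with*

$$\sup_{y\in K}\phi(x_o,y)\le\mu .$$

**Remark 5.3.** Theorem 5.2 fails for every group without the invariant KKM property, even under Fan's original hypotheses. Given a counterexample $\Gamma$, put $\phi(x,y)=1$ if $y\in\operatorname{co}\{z:x\notin\Gamma(z)\}$, and $\phi(x,y)=0$ otherwise. This function is invariant, lower semicontinuous in $x$, quasi-concave in $y$ and zero on the diagonal. Yet $\sup_y\phi(x,y)=1$ at every invariant $x$. So the classification in Theorem 4.2 also holds for the minimax inequality.

## 6. Applications

### 6.1. Maximization of binary relations and fixed points

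**Corollary 6.1.** *Let $K$ be compact, and let $U:K\multimap K$ be an equivariant relation with open fibers $U^{-1}(y)$. If $x\notin\operatorname{co}U(x)$ for all $x$, then $U(x_o)=\emptyset$ for some $x_o\in K^H$.*

**Proof.** The multimap $y\mapsto K\setminus U^{-1}(y)$ is closed valued, equivariant and KKM. Apply Corollary 2.8. □

In particular, on a compact $K$, an equivariant multimap with convex values and open fibers has a fixed point as soon as its values are nonempty on $K^H$. The Fan–Browder theorem requires them to be nonempty everywhere.

### 6.2. Non-cooperative equilibrium in $n$-person games

Let $H$ act on nonempty compact convex strategy sets $K^1,\dots,K^n$, and diagonally on their product $K$. For loss functions $f^i:K\to\mathbb R$ put

$$\varphi(x,y)=\sum_{i=1}^n\big(f^i(x)-f^i(y^i,\widehat x^i)\big),$$

where $\widehat x^i$ lists the strategies of the players other than $i$.

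**Corollary 6.2.** *Suppose that $f^i(hx)=f^i(x)$ for all $i,h,x$. Suppose also that $\varphi$ is diagonal quasi-concave in $y$, and lower semicontinuous in $x$ at invariant profiles. Then the game has a Nash equilibrium in which every player uses an invariant strategy.*

**Proof.** Theorem 5.2 gives $x_o\in K^H$ with $\varphi(x_o,y)\le0$ for all $y\in K$. Letting $y$ differ from $x_o$ in one coordinate shows that no player gains by any deviation, invariant or not. □
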